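# Optimal Projection for Separated and Anchored Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection lowers the number of variables per rule in an answer set program. Harrison and Lierler proved that it yields a conservative extension in every context. We show that for two classes of programs, called separated and anchored, no rewriting with this property does better than projection preceded by the deletion of redundant rules and literals. The optimum is the treewidth of the reduced program plus one. The original program must be free of equality and of function symbols of positive arity, and any two head variables of a rule must share an atom. The competing rewriting may use auxiliary predicates of any arity, recursion, negation, disjunction and equality, but no new function symbols. The general lower bound uses contexts with an infinite Herbrand universe. Finite universes suffice if the rewriting is nondisjunctive, or if the original program has neither negation nor constraints. Outside the two classes, projection can be arbitrarily far from optimal.

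## 1 Introduction

In answer set programming, a program with variables is usually grounded before it is solved. A rule with $k$ variables has $n^k$ instances over $n$ objects, so programmers try to keep $k$ small. For example, the constraint

$$\leftarrow e(X,Y),\ e(Y,Z),\ e(Z,W),\ e(W,X) \tag{1}$$

can be rewritten with three variables per rule:

$$t(X,Z)\leftarrow e(X,Y),\ e(Y,Z).\qquad\quad \leftarrow t(X,Z),\ e(Z,W),\ e(W,X).$$

This step is called *projection*. Harrison and Lierler (2016, Theorem 6 and Corollary 1) proved that it preserves stable models one-to-one, whatever program surrounds the rule. We call any rewriting with this property a *replacement*.

Could another replacement of (1) use only two variables per rule? We show that it could not. More generally, we strengthen the projection theorem from correctness to optimality for separated and anchored relational programs, which are defined in Sections 4 and 5. We obtain

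- the exact least number of variables per rule over all replacements, together with a replacement that attains it;
- the same bound over finite universes, if the replacement is nondisjunctive or the original program has neither negation nor constraints;
- the same bound for conservative extensions of a single module in isolation, for a narrower class of nonrecursive programs.

We also show that the restriction to separated or anchored programs cannot simply be dropped.

Lierler (2022) extended the correctness of projection to rules with aggregates and to the system PROJECTOR (Hippen and Lierler 2019). Morak and Woltran (2012) and Bichler et al. (2016) split rules along tree decompositions. Our upper bound combines their method with classical query minimization (Chandra and Merlin 1977; Sagiv and Yannakakis 1980). The matching lower bounds are the contribution of this paper.

The closest lower bounds come from database theory. Dalmau et al. (2002) showed that the treewidth of the core determines how many variables a conjunctive query needs in existential positive logic. Bova and Chen (2019) proved that full first-order logic saves no variables on existential positive queries. Chen and Mengel (2024) minimize width relative to a fixed list of rewriting rules, and Chen et al. (2026) obtain first-order optimality for self-join-free quantified conjunctive queries.

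These bounds do not apply to stable models, whose definition is second-order. Programs with two variables per rule already express 3-colorability and, by saturation (Eiter and Gottlob 1995), its complement. Our proof must therefore carry the *minimality* of a model from one structure to another. It uses a homogeneous structure that contains the pattern of a given rule, although every small subset lies in a copy of a homogeneous structure that omits the pattern.

Sections 2 and 3 review programs and projection. Section 4 defines replacements and cores, Section 5 states the optimality theorems, and Section 6 shows their limits. Proofs are in the appendix.

## 2 Review: Programs and Stable Models

A *program* is a finite set of rules $a_1;\dots;a_l\leftarrow \mathit{Body}$. The body consists of expressions $a$, $\mathit{not}\ a$ and $\mathit{not\ not}\ a$, where $a$ is an atom, and of equalities and negated equalities. A rule with $l=0$ is a *constraint*. A program is *nondisjunctive* if $l\le1$ in every rule. The choice rule $\{a\}\leftarrow\mathit{Body}$ abbreviates $a\leftarrow\mathit{Body},\mathit{not\ not}\ a$. The signature of a program may include symbols that do not occur in it, so deleting rules leaves the signature unchanged.

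We use the three-valued form of the logic of here-and-there (Lifschitz et al. 2001, 2007). A rule is regarded as a set of *literals*. Apart from equalities, there are five *kinds* of literals, each *active* at certain values of its atom:

| kind | head $a$ | choice $\{a\}$ | positive $a$ | negative $\mathit{not}\ a$ | doubly negative $\mathit{not\ not}\ a$ |
|---|---|---|---|---|---|
| active at | 0, 1 | 1 | 2 | 0 | 1, 2 |

An equality or negated equality is active when it is true.

Suppose there are no function symbols of positive arity. A *domain* is a nonempty set containing the object constants, which denote themselves. A *valuation* $\nu$ assigns 0, 1 or 2 to each ground atom over a domain. The valuation $\nu^+$ is obtained by changing every 1 to 2. If $\nu=\nu^+$, then $\nu$ is *total*, and we read 0 and 2 as false and true.

A rule instance is *violated* by a valuation if all its literals are active. A valuation $\nu$ is a *model* of a program if no instance is violated by $\nu$ or by $\nu^+$.

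For a set $\mathbf p$ of predicates, a total model $T$ of $F$ is *$\mathbf p$-stable* if there is no model $\nu\ne T$ with $\nu^+=T$ that takes the value 1 only on atoms with predicates in $\mathbf p$. This is the condition expressed by the formula $\mathrm{SM}_{\mathbf p}[F]$ of Ferraris et al. (2011), which is defined for arbitrary programs and interpretations. The predicates in $\mathbf p$ are *intensional*. *Answer sets* are the stable Herbrand models when all predicates are intensional.

## 3 Review: Conservative Extensions and Projection

The notions in this section are due to Harrison and Lierler (2016). A *modular program* is a finite set of modules $\mathrm{SM}_{\mathbf p}[F]$. Its stable models are the interpretations that satisfy all its modules.

Consider two modular programs with the same function symbols, the second of which may have additional predicates. The second is a *conservative extension* of the first if forgetting these predicates is a bijection between their stable models. For ordinary programs, the same definition is applied to answer sets.

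Let $\mathbf x$ be variables that occur in the body of a rule but not in its head $\gamma$. Let $\alpha$ consist of the body literals that mention a member of $\mathbf x$, let $\beta$ be the rest of the body, and let $\mathbf y$ list the other variables of $\alpha$. *Projecting out* $\mathbf x$ replaces the rule by

$$\gamma\leftarrow t(\mathbf y),\beta.\qquad\quad t(\mathbf y)\leftarrow\alpha.$$

Here $t$ is a new predicate.

**Projection Theorem** (Harrison and Lierler 2016). *If $G$ results from $F$ by such a step, then $\mathrm{SM}_{\mathbf p,t}[G]$ is a conservative extension of $\mathrm{SM}_{\mathbf p}[F]$. If $F$ has an object constant, then the program $G$ is a conservative extension of $F$.*

## 4 Replacements and Cores

The *width* of a program is the largest number of distinct variables in one of its rules.

Let the signature of $G$ consist of that of $F$ and a set $\mathbf q$ of *auxiliary* predicates. We call $G$ a *replacement* of $F$ if $\Pi\cup G$ is a conservative extension of $\Pi\cup F$ for every program $\Pi$ that has an object constant and does not use $\mathbf q$. We call $G$ a *finite replacement* if this holds for all such $\Pi$ without function symbols of positive arity.

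A program is *relational* if it has no equality and no function symbols of positive arity, and any two head variables of a rule occur together in some atom of that rule. The last condition is automatic for nondisjunctive programs.

The *graph* of a rule has the variables of the rule as vertices. Two variables are adjacent if they occur in a common literal. By $\mathrm{tw}(F)$ we denote the largest treewidth of the graph of a rule of $F$, with $\mathrm{tw}(F)=-1$ if there are no variables.

A rule is *trivial* if it has an atom such that no value activates all its literals with that atom. A *core* of a relational program is obtained by applying the following steps for as long as possible, where $\theta$ ranges over substitutions:

1. delete a trivial rule;
2. delete a rule $R$ if $R'\theta\subseteq R$ for another rule $R'$;
3. replace a rule $R$ by $R\theta$ if $R\theta\subsetneq R$.

The process terminates and keeps the program relational. Each step preserves intuitionistic equivalence, and therefore stable models in every context (Lifschitz et al. 2007).

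**Proposition 1.** *Let $F_0$ be a core of a relational program $F$. A sequence of projections turns $F_0$ into a replacement $G$ of $F$ of width at most $\mathrm{tw}(F_0)+1$. Moreover, $\mathrm{SM}_{\mathbf p\cup\mathbf q}[\Pi\cup G]$ is a conservative extension of $\mathrm{SM}_{\mathbf p}[\Pi\cup F]$ for all $\Pi$ and $\mathbf p$ that avoid the auxiliary predicates $\mathbf q$.*

Projection alone never lowers treewidth. Indeed, the graphs of the two new rules meet in the clique $\mathbf y$, and their union contains the old graph.

Passing to a core can thus make a large difference. Consider the constraint whose body lists the edges $e(X_{i,j},X_{i+1,j})$ and $e(X_{i,j},X_{i,j+1})$ of an $n\times n$ grid, where $n\ge2$. Projection alone cannot reach a width below $n+1$. The core is a directed path, so Proposition 1 gives width 2.

## 5 Optimality of Projection

A predicate is *pure* in $F$ if all its occurrences in $F$ are in literals of the same kind. A literal is pure if its predicate is.

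- $F$ is *separated* if every predicate that is not pure occurs only in positive and negative body literals, and occurs in no constraint.
- $F$ is *anchored* if, whenever a substitution $\theta$ maps all pure literals of a rule $R'\in F$ into a rule $R\in F$, we have $R'=R$ and $R\theta=R$.

A core of a separated program is separated. Anchored programs may be recursive and may use a predicate in literals of all five kinds. For instance, a single relational rule is anchored if each variable has its own unary domain predicate, used nowhere else.

**Theorem 1 (Optimal Projection Theorem).** *Let $F$ be a relational program with a core $F_0$ that is separated or anchored. The least width of a replacement of $F$ is exactly $\mathrm{tw}(F_0)+1$. It is attained by applying projections to $F_0$.*

Constraint (1) is separated, is its own core, and has treewidth 2. Hence every replacement of it has a rule with at least three variables. The same holds for the anchored recursive rule

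$$r(X,Y)\leftarrow e(X,Z),\ r(Z,Y),\ v(Y).$$

The proof of Theorem 1 uses a context with one unary function symbol. In two cases, finite universes suffice.

**Theorem 2.** *Let $F$ and $F_0$ be as in Theorem 1, and let $G$ be a finite replacement of $F$. The width of $G$ is at least $\mathrm{tw}(F_0)+1$ if*

*(a) $G$ is nondisjunctive, or*

*(b) $F_0$ has no constraints and has only head literals and positive literals.*

For a subclass of separated programs, the bound holds even if the rewriting need only be correct in isolation and may use several modules.

**Theorem 3.** *Let $F$ be a nondisjunctive relational program without choice rules, all of whose predicates are pure. Let $\mathbf p$ be its head predicates and $F_0$ a core. Let $\mathcal P$ be a modular program that is a conservative extension of $\{\mathrm{SM}_{\mathbf p}[F]\}$, and in which no predicate of $F$ outside $\mathbf p$ is intensional. Then some rule of $\mathcal P$ has at least $\mathrm{tw}(F_0)+1$ variables.*

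## 6 Limits of Projection

When constraints use a predicate both with and without negation, other rewritings can beat projection. This remains so if projection may be preceded by any strongly equivalent transformation.

**Proposition 2.** *For every $k\ge3$ there is a relational program $F_k$, consisting of constraints, with the following properties. It has a replacement of width 3, but every strongly equivalent program over the same signature has treewidth at least $k$. Hence projections applied to any such program leave width at least $k+1$.*

## 7 Conclusion

For relational programs with a separated or anchored core, deletion followed by projection gives a replacement of least possible width. We have not determined whether disjunctive finite replacements can do better when the original program has constraints or negation. Programs with equality, arithmetic or aggregates are also outside our theorems.

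## Appendix: Proofs of Theorems

### A.1 Proof of Proposition 1

Put $w=\mathrm{tw}(F_0)+1$. The graph of a rule of $F_0$ is contained in a chordal graph $\Delta$ on the same vertices whose cliques have at most $w$ vertices. The head variables form a clique.

If $\Delta$ has more than $w$ vertices, it is not complete. By Dirac's lemma it then has two nonadjacent vertices whose neighborhoods are cliques. One of them, $z$, is not in the head. Project out $z$. The rule defining the new predicate has at most $w$ variables, and the graph of the other rule is contained in $\Delta-z$. Repeat with that rule and $\Delta-z$.

Conservative extensions compose, so both claims follow from the Projection Theorem. ∎

### A.2 Models of Replacements

The following lemma is a first-order counterpart of known propositional characterizations of equivalence with hidden atoms (Aguado et al. 2019; Bomanson et al. 2020). Its test context adapts that of Lifschitz et al. (2001).

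**Lemma 1.** *Let $F$ have no function symbols of positive arity. Let $G$ be a replacement of $F$ and $D$ a countable domain, or let $G$ be a finite replacement and $D$ a finite domain. The following hold for valuations on $D$.*

*(i) A total valuation for $F$ has exactly one expansion to a $\mathbf q$-stable model of $G$ if it is a model of $F$, and none otherwise.*

*(ii) Let $\nu$ be a valuation for $F$, and let $T$ be a $\mathbf q$-stable model of $G$ expanding $\nu^+$. Then $\nu$ is a model of $F$ iff it expands to a model $\mu$ of $G$ with $\mu^+=T$.*

*Proof.* Take a new nullary predicate $s$ and, for each predicate $p$ of $F$, new predicates $p',p''$. Let $\Pi$ contain the rules

$$\{p'(\mathbf X)\}.\quad \{p''(\mathbf X)\}.\quad p(\mathbf X)\leftarrow p'(\mathbf X).\quad s\leftarrow p(\mathbf X),\mathit{not}\ p'(\mathbf X).\quad p(\mathbf X)\leftarrow s,p''(\mathbf X).$$

Add facts for one more new predicate, chosen so that the Herbrand universe can be identified with $D$. This takes new constants and, if $D$ is infinite, a unary function symbol.

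Given $\nu$, define a total model $M$ of $\Pi$ as follows. The predicates $p$ and $p''$ are interpreted as $p$ is in $\nu^+$. The predicate $p'$ holds where $\nu$ gives $p$ the value 2. The atom $s$ holds iff $\nu\ne\nu^+$. The remaining predicate holds exactly on its facts.

Let $\lambda$ be a model of $\Pi$ with $\lambda^+=M$. It agrees with $M$ on $p'$, $p''$ and the facts. If $\nu$ is total, or if $\lambda(s)=2$, then $\lambda=M$. Otherwise $\lambda(s)=1$, and the third and fourth rules force $\lambda$ to agree with $\nu$ on the predicates of $F$. This last valuation is indeed a model of $\Pi$. Consequently:

- $M$ is an answer set of $\Pi\cup F$ iff $\nu^+$ is a model of $F$, and $\nu$ is either total or not a model of $F$.
- For a total expansion $T$ of $\nu^+$, the valuation $M\cup T$ is an answer set of $\Pi\cup G$ iff $T$ is a $\mathbf q$-stable model of $G$, and $\nu$ either is total or expands to no model $\mu$ of $G$ with $\mu^+=T$.

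The bijection between answer sets gives (i) when $\nu$ is total. It then gives (ii) when $\nu$ is not total. For total $\nu$, (ii) follows from (i). ∎

The expansion in (i) is unique, so it is invariant under every permutation of $D$ that fixes the constants and preserves the given valuation. This use of symmetry is familiar from the study of implicit definitions (Dawar et al. 1995).

### A.3 The Pattern of a Rule

In A.3–A.7 we assume, as we may, that $F=F_0$. Fix $k$ with $0\le k\le\mathrm{tw}(F)$. Our aim is to rule out width at most $k$.

Choose a rule $R\in F$ and a connected component $\Gamma$ of its graph that has treewidth at least $k$. Let $V$ be the vertex set of $\Gamma$. Let $E$ be the set of atoms of $R$ that have a variable in $V$. For $a\in E$, the set $\mathrm{var}(a)$ of its variables is a clique of $\Gamma$.

By the theorem of Seymour and Thomas (1993), $\Gamma$ has a *bramble* $\mathfrak B$ of order greater than $k$. This is a family of nonempty connected subsets of $V$ such that the union of any two members is connected, and every set of at most $k$ vertices is disjoint from some member.

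A *colored structure* is a set $U$ with a coloring $c:U\to V$ and a relation $Q_a$ on transversals of $\mathrm{var}(a)$ for each $a\in E$. Here a *transversal* of $X\subseteq V$ is a map $g:X\to U$ with $c(g(x))=x$. We apply relations to transversals of larger sets by restriction. A *match* is a transversal $g$ of $V$ such that $Q_a(g)$ holds for all $a\in E$.

Let $Z$ consist of the object constants of $F$, the variables of $R$ outside $V$, and one new constant. We use $U\cup Z$, a disjoint union, as a domain. The coloring and all maps between structures are extended by the identity on $Z$.

An atom $\alpha$ over this domain is *on* if $\alpha=ag$ with $a\in E$ and $Q_a(g)$, or if $\alpha$ is an atom of $R$ outside $E$. Otherwise it is *off*.

Define a valuation $\nu_U$ as follows. If $\alpha$ is on, give it the largest value that activates all literals of $R$ with atom $c(\alpha)$. Such a value exists because $R$ is not trivial. If $\alpha$ is off and has predicate $p$, there are three cases.

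1. The predicate $p$ is pure. The value is 2 if $p$ occurs in head, choice or negative literals, and 0 otherwise.
2. The predicate $p$ is not pure and $F$ is separated. The value is 1.
3. The predicate $p$ is not pure and $F$ is not separated. If $c(\alpha)$ is an atom of $R$, use a value in $\{0,2\}$, depending only on $c(\alpha)$, at which some literal of $R$ with that atom is inactive. Otherwise use 0.

Embeddings of colored structures preserve these values.

**Lemma 2.** *The valuation $\nu_U$ is a model of $F$ iff $U$ has no match.*

*Proof.* If $g$ is a match, then $\nu_U$ violates $Rg$.

Conversely, suppose that $\nu_U$ or $\nu_U^+$ violates an instance $R'h$ of a rule $R'\in F$. Put $\theta=c\circ h$. By case 1, the atom of every pure literal of $R'h$ is on. Hence $\theta$ maps the pure literals of $R'$ into $R$.

We claim that $R'=R$ and $R\theta=R$. If $F$ is not separated, it is anchored, and the claim follows. Suppose $F$ is separated.

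- If the violation is by $\nu_U^+$, then $R'$ is a constraint, because $\nu_U^+$ gives value 2 to every atom with a head or choice predicate. So all literals of $R'$ are pure.
- If the violation is by $\nu_U$, consider a literal of $R'h$ that is not pure. It is positive or negative, so by case 2 its atom is on. Its value, 2 or 0, shows that the corresponding literal of $R$ has the same kind.

In both cases $R'\theta\subseteq R$, and the claim follows because $F$ is a core.

Thus $\theta$ permutes the variables of $R$. For $g=h\circ\theta^{-1}$ we have $Rg=Rh$, and $c\circ g$ is the identity. An off atom in $Rg$ would make one of its literals inactive; note that case 2 arises only for a violation by $\nu_U$. So all atoms of $Rg$ are on, and $g$ restricted to $V$ is a match. ∎

The *support* of an atom over $U\cup Z$ is the set of its arguments in $U$. The atom is *short* if its support has at most $k$ elements, and *long* otherwise. An instance of a rule with at most $k$ variables involves at most $k$ elements of $U$. In particular, it contains only short atoms.

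### A.4 Two Homogeneous Structures

Recording partial matches by extra relations is a standard way to obtain amalgamation (Cherlin et al. 1999; Hubička and Nešetřil 2019). We modify this construction by using the bramble to omit some of its closure conditions.

A *piece* is a nonempty connected set $S\subseteq V$. Its set of neighbors outside $S$ is $\partial S$. An *annotated structure* is a colored structure with a further relation $P_S$ on transversals of $\partial S$ for each piece $S$. Only $P_V$ is nullary.

For a piece $S$ and $Y\subseteq S$, the *inference* $(S,Y)$ applies to transversals $g$ of $Y\cup\partial S$. Its conclusion is $P_S(g)$. Its premises are

- $Q_a(g)$, for each $a\in E$ such that $\mathrm{var}(a)$ meets $S$ and is contained in $Y\cup\partial S$;
- $P_{S'}(g)$, for each component $S'$ of $S\setminus Y$.

Let $\mathfrak C$ be $\mathfrak B$ or the empty family. The inference $(S,Y)$ is *$\mathfrak C$-allowed* if $S$ contains no member of $\mathfrak C$, or $S\setminus Y$ contains one.

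Let $\mathcal K_{\mathfrak C}$ be the class of finite annotated structures, equipped with an arbitrary strict linear order, that are closed under the allowed inferences and have $P_V$ false. We treat colors as unary relations and omit $P_V$ from the language of these classes. Both classes are closed under substructures. All inferences are $\emptyset$-allowed, so $\mathcal K_\emptyset\subseteq\mathcal K_{\mathfrak B}$.

**Lemma 3.** *No member of $\mathcal K_\emptyset$ has a match, and some member of $\mathcal K_{\mathfrak B}$ has one. The two classes have the same members of size at most $k$.*

*Proof.* A match satisfies the premises of $(V,V)$, which proves the first claim.

For the second, take $U=V$ with the identity coloring. Make every $Q_a$ true, and make $P_S$ true iff $S$ contains no member of $\mathfrak B$. Then $P_V$ is false, and each allowed inference has a true conclusion or a false premise.

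In a structure of size at most $k$, the inference $(S,Y)$ can apply only if $|Y\cup\partial S|\le k$. Then some $b\in\mathfrak B$ avoids $Y\cup\partial S$. If $S$ contains some $b'\in\mathfrak B$, the connected set $b\cup b'$ meets $S$ and avoids $\partial S$. Hence $b\subseteq S\setminus Y$. So every applicable inference is $\mathfrak B$-allowed. ∎

For an annotated structure $W$, let $W^*$ result from adding the conclusions of all allowed inferences whose premises hold in $W$. The inference $(S,\emptyset)$ is allowed, and its only premise is its conclusion. So every fact $P_S(g)$ of $W^*$ is the conclusion of such an inference.

**Lemma 4.** *The structure $W^*$ is closed under the allowed inferences.*

*Proof.* Let the premises of an allowed inference $(S,Y)$ hold in $W^*$ at $g$. For each component $S'$ of $S\setminus Y$, the fact $P_{S'}(g)$ comes from an allowed inference $(S',Y_{S'})$ with premises in $W$.

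The components are disjoint, so the transversals involved combine with $g$ to a transversal of $Y^*\cup\partial S$, where $Y^*=Y\cup\bigcup_{S'}Y_{S'}$. Each premise of $(S,Y^*)$ is a $Q$-premise of $(S,Y)$ or a premise of some $(S',Y_{S'})$. It therefore holds in $W$.

If $S$ contains a member of $\mathfrak C$, then so does some $S'$, and then so does $S'\setminus Y_{S'}\subseteq S\setminus Y^*$. Thus $(S,Y^*)$ is allowed, and $P_S(g)$ holds in $W^*$. ∎

**Lemma 5.** *Both classes $\mathcal K_{\mathfrak C}$ have strong amalgamation.*

*Proof.* Let $U_1,U_2\in\mathcal K_{\mathfrak C}$ agree on their intersection. Let $W$ be their union, with a linear order extending both orders. By Lemma 4 and symmetry, it suffices to show that $W^*$ adds no fact on $U_1$. This includes the nullary fact $P_V$.

Let the premises of an allowed inference $(S,Y)$ hold in $W$ at $g$, where $g(\partial S)\subseteq U_1$. Put $Y_1=\{y\in Y:g(y)\in U_1\}$. The inference $(S,Y_1)$ is allowed, and its $Q$-premises hold in $U_1$. It remains to show that $P_{S'}(g)$ holds in $U_1$ for each component $S'$ of $S\setminus Y_1$. Note that $g(\partial S')\subseteq U_1$.

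Put $Y'=Y\cap S'$. If $Y'$ is empty, then $P_{S'}(g)$ is a premise of $(S,Y)$, and we are done. Otherwise $g(Y')\subseteq U_2\setminus U_1$, and we consider the inference $(S',Y')$.

*Its premises hold in $U_2$.* They are premises of $(S,Y)$, so they hold in $W$. Each involves a vertex of $Y'$; for the $P$-premises this follows from the connectedness of $S'$. Hence each is a fact of $U_2$.

*Its transversal lies in $U_2$.* Let $v\in\partial S'$, and choose an atom $a\in E$ that contains $v$ and a vertex of $S'$. Either $Q_a(g)$ is a premise, or $\mathrm{var}(a)$ meets a component $S''$ of $S'\setminus Y'$, in which case $v\in\partial S''$. In both cases $v$ is involved in a premise, so $g(v)\in U_2$.

*It is allowed.* Suppose $S'$ contains $b\in\mathfrak C$. Then $S\setminus Y$ contains some $b'\in\mathfrak C$. The set $b\cup b'$ is connected and lies in $S\setminus Y_1$. Therefore $b'\subseteq S'\setminus Y'$.

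So $P_{S'}(g)$ holds in $U_2$. Its arguments lie in $U_1\cap U_2$, so it also holds in $U_1$. ∎

A class is *Ramsey* if, for all members $W,U$ and every $r$, some member has the following property: under every $r$-coloring of its copies of $W$, it contains a copy of $U$ in which all copies of $W$ have the same color.

A relational structure is *irreducible* if any two distinct elements occur together in a tuple of some relation. A *completion* of $C$ is an irreducible structure to which $C$ has a homomorphism that is an embedding on each irreducible substructure. We use the following special case of Theorems 2.1 and 2.3 of Hubička and Nešetřil (2019).

> Let $\mathcal K$ be a class of finite linearly ordered relational structures that is closed under substructures and has strong amalgamation. Suppose there is an $n$ such that a finite structure has a completion in $\mathcal K$ whenever it has a linearly ordered completion and all its substructures of size at most $n$ have completions in $\mathcal K$. Then $\mathcal K$ is Ramsey.

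**Lemma 6.** *The class $\mathcal K_\emptyset$ is Ramsey.*

*Proof.* Take $n=|V|$, and let $C$ satisfy the two assumptions. The completions of its small substructures show that each element has exactly one color and that all tuples of $Q_a$ and $P_S$ are transversals. So $C$ is an annotated structure, with $P_V$ false. Its order relation is acyclic. Form $C^*$ and extend that relation to a linear order.

The premises of an inference involve at most $n$ elements, and they are preserved in a completion of those elements in $\mathcal K_\emptyset$. The conclusion therefore holds in that completion. In particular, it is not $P_V$. By Lemma 4, $C^*\in\mathcal K_\emptyset$.

An irreducible substructure $I$ of $C$ embeds in a linearly ordered structure. So it is already linearly ordered, and all its substructures are irreducible. If the arguments of a conclusion lie in $I$, the map to the completion just considered is an embedding on them. The conclusion thus already holds in $C$. Hence $C^*$ is a completion of $C$. ∎

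Let $A$ and $B$ be the Fraïssé limits of $\mathcal K_\emptyset$ and $\mathcal K_{\mathfrak B}$. Their finite substructures are, up to isomorphism, the members of these classes. In each of them, every isomorphism between finite substructures extends to an automorphism. Both are countably infinite, since the classes contain all finite structures in which every $Q_a$ and $P_S$ is empty.

By Lemma 3, $B$ has a match and $A$ has none. Moreover:

$$\text{every subset of $B$ of size at most $k$ lies in the image of an embedding }A\to B. \tag{2}$$

Indeed, $A$ embeds in $B$ because $\mathcal K_\emptyset\subseteq\mathcal K_{\mathfrak B}$. By Lemma 3, the image contains a copy of the given subset. An automorphism of $B$ moves that copy onto the subset.

We now transfer valuations from $A$ to $B$, using the usual Ramsey argument for canonical functions (see Bodirsky and Pinsker 2011). Let $\mu$ be a valuation of finitely many predicates on $A\cup Z$.

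Up to isomorphism, there are finitely many $W\in\mathcal K_\emptyset$ of size at most $k$. Since they are ordered, their copies in $A$ correspond to embeddings $e:W\to A$. Color $e$ by the valuation $\alpha\mapsto\mu(e\alpha)$ on $W\cup Z$. Start with a member of $\mathcal K_\emptyset$ containing all these $W$, and apply Lemma 6 once for each of them. We obtain a finite $A_1\subseteq A$ such that each $W$ embeds in $A_1$ and all its embeddings in $A_1$ have the same color.

A valuation $\hat\mu$ on $B\cup Z$ is a *transfer* of $\mu$ if

$$\hat\mu(\alpha)=\mu(e\alpha)$$

for every short atom $\alpha$ and every embedding $e$ of its support in $A_1$. This prescribes exactly one value for each short atom. Long atoms may be given any values.

**Lemma 7.** *Let $H$ be a program of width at most $k$ whose only function symbols are the constants of $F$. Let $\mu$ be a model of $H$ on $A\cup Z$, and let $\hat\mu$ be a transfer of $\mu$.*

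*(i) The valuation $\hat\mu$ is a model of $H$.*

*(ii) Suppose that $\mu^+$ is $\mathbf r$-stable and invariant under the automorphisms of $A$, and that $\hat\mu$ is 0 on long atoms with predicates in $\mathbf r$. Then $\hat\mu^+$ is $\mathbf r$-stable.*

*Proof.* (i) An instance over $B\cup Z$ involves at most $k$ elements of $B$. An embedding of these elements in $A_1$ produces an instance over $A\cup Z$ with the same values and the same equalities.

(ii) Suppose that $\lambda$ witnesses the instability of $\hat\mu^+$, and let $\lambda(\alpha_0)=1$. Then $\alpha_0$ is short. By (2), its support lies in the image of an embedding $j:A\to B$.

For short $\alpha$ over $A\cup Z$, and an embedding $e$ of the support of $j\alpha$ in $A_1$, we have

$$\hat\mu^+(j\alpha)=\mu^+(ej\alpha)=\mu^+(\alpha).$$

The second equality holds because $ej$, restricted to the support of $\alpha$, extends to an automorphism of $A$.

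Put $\lambda'(\alpha)=\lambda(j\alpha)$ for short $\alpha$, and $\lambda'(\alpha)=\mu^+(\alpha)$ for long $\alpha$. Then $\lambda'$ is a model of $H$, since $j$ maps instances to instances, and $(\lambda')^+=\mu^+$. It takes the value 1 at $j^{-1}\alpha_0$, and takes it only on atoms with predicates in $\mathbf r$. This contradicts the stability of $\mu^+$. ∎

### A.5 Proof of the Optimal Projection Theorem (Theorem 1)

**Theorem 1.** *If a relational program $F$ has a separated or anchored core $F_0$, then the least width of a replacement of $F$ is $\mathrm{tw}(F_0)+1$, and projections applied to $F_0$ attain it.*

*Proof.* Proposition 1 gives the upper bound. Suppose that $G$ is a replacement of width at most $k\le\mathrm{tw}(F_0)$.

By Lemma 2, $\nu_A$ is a model of $F$. By Lemma 1, it expands to a model $\mu$ of $G$ such that $\mu^+$ is $\mathbf q$-stable and invariant under the automorphisms of $A$.

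Choose the transfer $\hat\mu$ that, on long atoms, agrees with $\nu_B$ for the predicates of $F$ and is 0 for the auxiliary predicates. Embeddings preserve the values defined in A.3, so $\hat\mu$ expands $\nu_B$.

By Lemma 7, $\hat\mu$ is a model of $G$ and $\hat\mu^+$ is $\mathbf q$-stable. By Lemma 1(ii), $\nu_B$ is a model of $F$. Since $B$ has a match, this contradicts Lemma 2. ∎

### A.6 Proof of Theorem 2

**Theorem 2.** *Under the assumptions of Theorem 1, a finite replacement $G$ has width at least $\mathrm{tw}(F_0)+1$ if (a) $G$ is nondisjunctive, or (b) $F_0$ has no constraints and only head literals and positive literals.*

Suppose that $G$ has width at most $k\le\mathrm{tw}(F_0)$.

*Proof of (a).* We use the parity construction of Cai et al. (1992). Its connection with treewidth is known (Atserias et al. 2007; Dawar and Richerby 2007). What has to be checked is that it transfers stable models.

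For $\chi:V\to\mathbb F_2$, define a colored structure as follows. Its elements of color $v$ are the pairs $(v,f)$, where $f$ assigns elements of $\mathbb F_2$ with sum $\chi(v)$ to the edges of $\Gamma$ at $v$. A transversal satisfies $Q_a$ iff any two of its elements agree on their common edge.

Fix $v_0\in V$. Let $A'$ be the structure for the indicator function of $v_0$, and $B'$ the structure for $\chi=0$. The zero labels form a match in $B'$. There is no match in $A'$, since summing over all vertices would count each edge twice and give $0=1$.

By Lemmas 1 and 2, $\nu_{A'}^+$ has a unique $\mathbf q$-stable expansion $T$, and $\nu_{A'}$ expands to a model of $G$ whose total valuation is $T$. Let $\mu$ be the pointwise minimum of all such expansions. A body active under $\mu$ is active under each of them. As $G$ is nondisjunctive, $\mu$ is a model. By construction, it is invariant under the automorphisms of $A'$.

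For an edge labeling $\varphi$ with values in $\mathbb F_2$, put $m_\varphi(v,f)=(v,f+\varphi|_v)$. Say that $\varphi$ has *defect* $w$ if its vertex sums equal the sum of the indicator functions of $v_0$ and $w$. A path from $v_0$ to $w$ gives such a labeling. The map $m_\varphi$ is then an isomorphism from $B'$ to $A'$ after color $w$ is removed from both.

For $|X|\le k$, let $b(X)$ be the unique component of $\Gamma-X$ containing a member of $\mathfrak B$. If $X\subseteq X'$, then $b(X')\subseteq b(X)$. Call $\varphi$ *suitable* for $X$ if its defect lies in $b(X)$.

For a short atom $\alpha$ over $B'\cup Z$ whose support has color set $X$, define

$$\hat\mu(\alpha)=\mu(m_\varphi\alpha),\qquad\text{where $\varphi$ is suitable for }X.$$

This does not depend on $\varphi$. Given another choice $\varphi'$, join the two defects by a path $\psi$ in $b(X)$. The labeling $\varphi+\varphi'+\psi$ has zero vertex sums, so it induces an automorphism of $A'$. Since $\psi$ has no edge at $X$, this automorphism sends $m_\varphi\alpha$ to $m_{\varphi'}\alpha$.

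On long atoms use $\nu_{B'}$ for the predicates of $F$, and 0 otherwise. Then $\hat\mu$ expands $\nu_{B'}$. A labeling suitable for all the colors in a rule instance is suitable for each of its atoms. Hence $\hat\mu$ is a model of $G$.

It remains to prove that $\hat\mu^+$ is $\mathbf q$-stable. Write out the choice rules of $G$ in full. Let $\Sigma_0$ be the set of atoms true in $T$ whose predicates belong to $F$. Obtain $\Sigma_{i+1}$ from $\Sigma_i$ by adding the head of every instance whose body is active under $T$ and whose positive atoms are in $\Sigma_i$. Lowering to 1 the true atoms outside $\bigcup_i\Sigma_i$ gives a model of $G$. By stability, every true atom therefore lies in some $\Sigma_i$.

Let $\lambda$ be a model of $G$ with $\lambda^+=\hat\mu^+$ that takes the value 1 only on auxiliary atoms. We show by induction on $i$ that $\lambda(\alpha)=2$ whenever $\alpha$ is short and $m_\varphi\alpha\in\Sigma_i$ for a suitable $\varphi$. This is clear for $i=0$.

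For the induction step, take an instance that puts $m_\varphi\alpha$ into $\Sigma_{i+1}$. Its color set $X'$ contains the color set $X$ of $\alpha$. By adding a path in $b(X)$ to $\varphi$, move the defect into $b(X')$. The new labeling $\varphi'$ is suitable for $X'$, and $m_{\varphi'}\alpha=m_\varphi\alpha$.

Pull the instance back along $m_{\varphi'}$. Its head is $\alpha$. Its positive atoms have value 2 under $\lambda$ by induction. Its other body literals are active because $\lambda^+=\hat\mu^+$. So $\lambda(\alpha)=2$.

All true auxiliary atoms are short, so $\lambda$ is total. Thus $\hat\mu^+$ is $\mathbf q$-stable. By Lemma 1(ii), $\nu_{B'}$ is a model of $F$, contradicting Lemma 2. ∎

*Proof of (b).* We return to the structures $A$ and $B$ of A.4. Put $\nu'_U=\max(\nu_U,1)$. This does not change which head literals and positive literals are active. The valuation $(\nu'_U)^+$ makes every atom true, so it satisfies $F$. Hence $\nu'_A$ is a model of $F$, whereas $\nu'_B$ violates $R$ at a match.

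For a finite set $N$ disjoint from $Z$, let $T_N$ be the $\mathbf q$-stable expansion of the all-true valuation on $N\cup Z$. It is invariant under permutations of $N$. Long auxiliary atoms occur in no instance, so they are false in $T_N$.

The value of a short atom in $T_N$ depends only on $|N|$ and on its *shape*: its predicate, its arguments from $Z$ with their positions, and the equalities among its arguments. There are finitely many shapes. Hence one function $\tau$ from shapes to $\{0,2\}$ describes $T_N$ whenever $|N|$ lies in some infinite set $J$.

For each $N\subseteq A$ with $|N|\in J$, Lemma 1(ii) expands the restriction of $\nu'_A$ to a model of $G$ on $N\cup Z$ with total valuation $T_N$. Every finite subset of $A$ lies in such an $N$. By compactness, $\nu'_A$ expands to a model $\mu$ of $G$ such that $\mu^+$ follows $\tau$ on short atoms.

Take the transfer $\hat\mu$ that expands $\nu'_B$ and is 0 on long auxiliary atoms. By Lemma 7(i), it is a model of $G$. Embeddings preserve shapes, so $\hat\mu^+$ follows $\tau$ on short atoms.

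Choose $N\subseteq B$ containing a match, with $|N|\in J$. On $N\cup Z$, the valuation $\hat\mu$ is a model of $G$ with total valuation $T_N$. By Lemma 1(ii), the restriction of $\nu'_B$ is a model of $F$, a contradiction. ∎

### A.7 Proof of Theorem 3

**Theorem 3.** *Let $F$ be relational, nondisjunctive and choice-free, with all predicates pure, head predicates $\mathbf p$, and core $F_0$. A modular conservative extension $\mathcal P$ of $\{\mathrm{SM}_{\mathbf p}[F]\}$ that keeps the other predicates of $F$ extensional has a rule with at least $\mathrm{tw}(F_0)+1$ variables.*

*Proof.* Suppose that all rules of $\mathcal P$ have at most $k\le\mathrm{tw}(F_0)$ variables.

On the predicates outside $\mathbf p$, the valuation $\nu_A$ is total. Let $T$ agree with it there. Let an atom with predicate in $\mathbf p$ be true in $T$ iff it is the head of an instance of $F$ with a true body.

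No predicate of $\mathbf p$ occurs in a body, and $\nu_A$ satisfies the constraints. So $T$ is a $\mathbf p$-stable model of $F$, invariant under the automorphisms of $A$. An on atom with predicate in $\mathbf p$ has value 1 in the model $\nu_A$. It is therefore not the head of an instance with a true body, and it is false in $T$.

The unique expansion $\mu$ of $T$ to a stable model of $\mathcal P$ is also invariant. Choose the transfer $\hat\mu$ that agrees with $\nu_B$ on the predicates of $F$ outside $\mathbf p$ and is 0 on all other long atoms. Lemma 7, applied to each module, shows that $\hat\mu$ is a stable model of $\mathcal P$. It must therefore satisfy $F$.

At a match in $B$, however, the body of $R$ is true. Its head atom, if there is one, is either long or mapped to an on atom over $A\cup Z$. In both cases it is false, so $R$ is violated. ∎

### A.8 Proof of Proposition 2

Put $m=(k+1)2^{k-1}$. Write $X\sim Y$ for the pair of literals $\mathit{not}\ l(X,Y),\ \mathit{not}\ l(Y,X)$. Let $F_k$ consist of the constraints

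$$\begin{aligned}
&\leftarrow l(X,X).\\
&\leftarrow l(X,Y),\ l(Y,Z),\ \mathit{not}\ l(X,Z).\\
&\leftarrow l(X,Z),\ \mathit{not}\ l(X,Y),\ \mathit{not}\ l(Y,Z).\\
&\leftarrow X\sim Y,\ e(X,Z),\ \mathit{not}\ e(Y,Z).\\
&\leftarrow X\sim Y,\ e(Z,X),\ \mathit{not}\ e(Z,Y).\\
&\leftarrow l(X_0,X_1),\dots,l(X_{m-1},X_m).\\
&\leftarrow \textstyle\bigwedge_{0\le r<s\le k}e(X_r,X_s).
\end{aligned}$$

The first five say that $\sim$ is an equivalence relation, that $l$ orders its classes linearly, and that $e$ depends only on classes.

For the replacement, keep these five constraints and add

$$\begin{aligned}
&d_1(X).\qquad d_{i+1}(Y)\leftarrow d_i(X),\ l(X,Y).\qquad \leftarrow d_{m+1}(X).\\
&e_{ij}\leftarrow e(X,Y),\ d_i(X),\ \mathit{not}\ d_{i+1}(X),\ d_j(Y),\ \mathit{not}\ d_{j+1}(Y).\\
&\leftarrow\textstyle\bigwedge_{0\le r<s\le k}e_{i_ri_s}.
\end{aligned}$$

Here $i,j,i_0,\dots,i_k$ range over $\{1,\dots,m\}$. The width is 3.

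The auxiliary predicates are defined without recursion and do not occur in the context. By splitting (Harrison and Lierler 2016, Theorem 2), their definitions extend each answer set of the context in exactly one way. Under the first five constraints, $d_i$ holds from the $i$th class onward, provided there are at most $m$ classes, and $e_{ij}$ records whether $e$ holds from class $i$ to class $j$. If there are more than $m$ classes, then $d_{m+1}$ is nonempty. So the new constraints eliminate the same answer sets as the last two constraints of $F_k$.

For the lower bound, take the structure $A'$ of A.6 over the complete graph on $\{0,\dots,k\}$. It has $m$ elements. Interpret $l$ as a linear order that lists smaller colors first. Let $e$ relate elements of different colors that agree on their common edge. The parity argument of A.6 shows that the last constraint holds, so this is a model of $F_k$.

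Let $M$ be $\{0,\dots,k\}$ with its natural order, with $e$ relating all distinct elements. It is not a model of $F_k$.

A transversal in $A'$ of a set $X$, whose elements pairwise agree, embeds the substructure of $M$ on $X$ into $A'$. Any such transversal extends to any larger set of at most $k$ colors. Indeed, when a color is added, its parity can be corrected on an edge to an unused vertex.

Now let $F'$ be strongly equivalent to $F_k$, over the same signature, with $\mathrm{tw}(F')<k$. By Lemma 1(i) with $\mathbf q=\emptyset$, the two programs have the same finite total models. So $M$ violates a rule of $F'$ under some assignment $h$.

Take a rooted tree decomposition of that rule with bags of size at most $k$. Moving down from the root, choose for each bag a pairwise agreeing transversal of its $h$-image. Keep the parent's choices on the images of shared variables. This assigns one element of $A'$ to each variable.

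The variables of each literal lie in a bag, so every literal keeps its truth value. Thus $A'$ violates $F'$, although it satisfies $F_k$. This contradiction proves $\mathrm{tw}(F')\ge k$. The last claim of the proposition follows because projection never lowers treewidth. ∎
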